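\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,algorithm,algorithmic,hyperref}
\def\E{{\bf E}}\def\Var{{\bf Var}}\def\R{{\mathbb R}}\def\PB{{\mathbb P}}
\def\av{{\bf a}}\def\g{{\bf g}}\def\u{{\bf u}}\def\v{{\bf v}}\def\w{{\bf w}}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\1{{\bf 1}}
\def\eps{\epsilon}\def\sign{\mathrm{sign}}\def\dist{\mathrm{dist}}
\def\KL{D_{\mathrm{KL}}}\def\G{{\mathcal N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\title{Optimal Label Complexity of Active Halfspace Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many labels are needed to test whether a function on $d$-dimensional Gaussian space is a halfspace, when labels may be requested only for points of a random unlabeled pool. For pools of polynomial size, Balcan, Blais, Blum and Yang (FOCS 2012) left a gap between $\tilde\Omega(d^{1/3})$ and $\tilde O(\sqrt d)$. We prove that the answer is $\Theta(\sqrt{d/\log d})$. More generally, with a pool of $N\ge d^2$ points and distance parameter $\eps\ge(\log N/d)^{1/4}$, the label complexity is $\Theta(\eps^{-2}\sqrt{d/\log N})$. Our tester uses two rounds of queries, and our lower bound holds for fully adaptive testers. For constant $\eps$ we also determine the non-adaptive label complexity, and extend the adaptive result to multiclass linear classifiers.
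\end{abstract}

\section{Introduction}

We consider how to decide whether data can be classified by a linear rule, using far fewer labels than it would take to find the rule. Our interest is in the situation where unlabeled examples are plentiful and the algorithm chooses which of them are labeled.

Balcan, Blais, Blum and Yang~\cite{BBBY} formalized this situation as \emph{active testing}, with halfspaces under the Gaussian distribution as one of their main examples. The model lies between two others. If the tester can query arbitrary points, the number of queries need not depend on the dimension $d$~\cite{MORS,MN}. If it only receives random labeled examples, $\tilde\Theta(\sqrt d)$ of them are necessary and sufficient~\cite{BBBY}. For an active tester with a pool of polynomial size, \cite{BBBY} proved an upper bound of $O(\sqrt{d\log d})$, by an algorithm that makes no use of the pool, and a lower bound of $\Omega((d/\log d)^{1/3})$. This left open whether choosing the examples can save a polynomial factor, or indeed anything at all.

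Later work on halfspace testing has treated rotation-invariant distributions~\cite{Harms}, relative error~\cite{CDH}, arbitrary unknown distributions~\cite{CFHPS}, and testers that must check their own distributional assumptions~\cite{CFHS}. A separate literature asks how far a pool can substitute for membership queries in \emph{learning} halfspaces~\cite{DKM,Sharma}. To our knowledge, the lower bound of~\cite{BBBY} for active testing has not been improved, and no tester with a polynomial pool was known to use $o(\sqrt d)$ labels.

In this work we close the gap, up to a constant factor, by improving both sides. A pool of $N$ points saves exactly a factor of order $\sqrt{\log N}$ over $\sqrt d$, all the way from polynomial to exponential pools.

Our approach builds on the work of Kong, Valiant and Brunskill~\cite{KVB} on contextual bandits, which in turn extends~\cite{KV}. They estimate the value of the optimal linear policy from about $\sqrt d$ rewards per arm. At that sample size the reward-weighted sum of contexts $\sum_i y_i\x_i$ is nearly useless as a policy. Their insight is that evaluating such sums against independent data still reveals the inner products that determine the value. We apply this idea with the independent data \emph{selected} from the pool to correlate with the sum. This has the effect of translating the input distribution along a direction that we have not learned.

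The same paper shows that adaptivity helps value estimation by at most logarithmic factors. Its proof puts a Gaussian prior on the coefficients, restricts to the event that all small sets of contexts are nearly orthogonal, and bounds the KL divergence on that event. We follow this plan, with one new difficulty. A bandit algorithm must act on each context before seeing the later ones, and the martingale argument in~\cite{KVB} uses this. An active tester sees the whole pool in advance. We replace the martingale argument by an operator norm bound that holds for every ordered sequence of queries at once.

\section{Problem Setting}

Let $\mu=\G(0,I_d)$, and let $\varphi,\Phi$ be the standard normal density and distribution function. Functions are measurable, and $\dist(f,h)=\Pr_{\x\sim\mu}[f(\x)\ne h(\x)]$. A halfspace is a function $\sign(\w^T\x+b)$, constants included. A function is $\eps$-far from a class if its distance to every member is at least $\eps$.

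An active tester for an unknown $f:\R^d\to\{\pm1\}$ receives a pool $\x_1,\ldots,\x_N$ of independent samples from $\mu$, and may then request the labels $f(\x_i)$ of at most $q$ pool points. It must accept every halfspace, and reject every function that is $\eps$-far from halfspaces, with probability at least $2/3$. We write $Q(d,N,\eps)$ for the least such $q$. We write $Q_{\rm na}(d,N,\eps)$ for the same quantity over \emph{non-adaptive} testers, whose queries may depend on the pool but not on labels.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

\section{Summary of Results}

Our main result determines the label complexity in all three parameters. It combines Theorem~\ref{thm:lb} below with Theorem~\ref{thm:ub} in Section~\ref{sec:est}.

\begin{cor}[Main result]\label{cor:main}
For $d$ larger than an absolute constant, $N\ge d^2$, and $(\log N/d)^{1/4}\le\eps\le1/4$,
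$$
Q(d,N,\eps)=\Theta\Big(\frac1{\eps^2}\sqrt{\frac d{\log N}}\Big).
$$
In particular, for constant $\eps\le1/4$, active testing of halfspaces with a pool of polynomial size takes $\Theta(\sqrt{d/\log d})$ labels.
\end{cor}

The lower bound holds for every pool size and for arbitrarily small $\eps$.

\begin{theorem}[Lower bound for adaptive testers]\label{thm:lb}
There is an absolute constant $c>0$ such that for all $d,N\ge2$ and $0<\eps\le1/4$,
$$
Q(d,N,\eps)\ge c\min\Big(\frac1{\eps^2}\sqrt{\frac d{\log N}},\ \frac d{\log N}\Big).
$$
\end{theorem}

Thus a dimension-free number of labels, which membership queries allow, requires a pool of size $e^{\Omega(d)}$. We do not claim that Theorem~\ref{thm:lb} is tight when $\eps<(\log N/d)^{1/4}$.

Our tester uses two rounds of queries. The next result shows that one round is not enough.

\begin{theorem}[Non-adaptive testers]\label{thm:na}
Fix $0<\eps\le1/4$. For all sufficiently large $d$ and $d^2\le N\le e^d$,
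$$
Q_{\rm na}(d,N,\eps)=\Theta_\eps\Big(\min\Big(\sqrt d,\ \frac d{\log N}\Big)\Big).
$$
\end{theorem}

A non-adaptive tester therefore gains only a constant factor from the pool until $\log N$ exceeds $\sqrt d$. At $\log N=\sqrt d$ it needs $\Theta(d^{1/2})$ labels, while an adaptive tester needs $\Theta(d^{1/4})$.

Finally, a \emph{$K$-class linear classifier} is a function $\x\mapsto\arg\max_{a\in[K]}(\beta_a^T\x+b_a)$, with ties going to the smallest index. These are the optimal policies of the bandit model of~\cite{KVB}.

\begin{theorem}[Extension to the multiclass setting]\label{thm:multi}
Fix $K\ge2$ and $0<\eps\le1/4$. For all sufficiently large $d$ and $d^2\le N\le e^d$, actively testing whether $f:\R^d\to[K]$ is a $K$-class linear classifier takes $\Theta_{K,\eps}(\sqrt{d/\log N})$ labels.
\end{theorem}

The proof of Theorem~\ref{thm:multi} uses compactness and gives no explicit dependence on $K$ or $\eps$. The three theorems are proved in the appendix.

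\section{The Estimator}\label{sec:est}

We attach to $f$ a value that halfspaces maximize, and estimate that value. Let $p=\Pr[f(\x)=1]$ and let $\v=\E[f(\x)\x]$ be the Chow vector of $f$, so that $\|\v\|\le1$. For $\tau>0$ define
$$
V_\tau(f)=\Pr_{\x\sim\mu}[f(\x+\tau\v)=1],\qquad
OPT_\tau(p)=\Phi\big(b+2\tau\varphi(b)\big)\ \text{ with }b=\Phi^{-1}(p),
$$
and put $OPT_\tau(0)=0$, $OPT_\tau(1)=1$.

\begin{proposition}\label{prop:gap}
Let $0<\tau\le1$. The function $OPT_\tau$ is $3$-Lipschitz. If $f$ is a halfspace then $V_\tau(f)=OPT_\tau(p)$. If $f$ is $\eps$-far from halfspaces then $V_\tau(f)\le OPT_\tau(p)-\tau\eps^2/12$.
\end{proposition}

It seems that sampling $\x+\tau\v$ requires knowing $\v$. From $m\ll d$ labeled examples we only obtain $\z=m^{-1/2}\sum_iy_i\x_i$, which is $\sqrt m\,\v$ plus a much longer noise vector. However, that noise can stand in for part of the Gaussian $\x$. For $\g\sim\mu$, the point $\rho\z+\sqrt{1-\rho^2}\,\g$ behaves like $\x+\rho\sqrt m\,\v$, even for an arbitrary $f$. A pool of size $N$ supplies such points when $\rho$ is of order $\sqrt{\log N/d}$. The gap in Proposition~\ref{prop:gap} is then of order $\rho\sqrt m\,\eps^2$, and it exceeds the sampling error $1/\sqrt m$ once $m$ is of order $1/(\rho\eps^2)$.

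\subsection{Main Algorithm}

Given $0<\rho\le1/2$ and an integer $m\ge1$, write
$$
\tau=\rho\sqrt m,\qquad \nu_\z=\G(\rho\z,(1-\rho^2)I_d),\qquad r_\z=\frac{d\nu_\z}{d\mu},\qquad \Lambda=\sqrt m\,e^{21(\rho^2d+1)}.
$$

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Query $y_i=f(\x_i)$ for $i=1,\ldots,m$. \COMMENT{First round.}
\STATE $\hat p\gets$ the fraction of these labels equal to $1$, and $\z\gets m^{-1/2}\sum_{i\le m}y_i\x_i$.
\STATE Scan $\x_{m+1},\x_{m+2},\ldots$, keeping each point $\x$ independently with probability $\min(1,r_\z(\x)/\Lambda)$, until $m$ points are kept. Reject if the pool runs out.\label{line:keep}
\STATE Query the kept points. $\hat V\gets$ the fraction of their labels equal to $1$. \COMMENT{Second round.}
\STATE \textbf{Output}: accept if and only if $\hat V\ge OPT_\tau(\hat p)-\tau\eps^2/24$.
\end{algorithmic}
\caption{Active Halfspace Tester [Corollary~\ref{cor:main}]}\label{alg:main}
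\end{algorithm}

The accuracy of the two estimates is as follows.

\begin{proposition}\label{prop:est}
Suppose $\tau\le1$ and $N\ge28m\Lambda$. For every $f$, with probability at least $3/4$, the pool does not run out, $|\hat p-p|\le3/\sqrt m$, and $|\hat V-V_\tau(f)|\le11/\sqrt m$.
\end{proposition}

\begin{theorem}[Main theorem on Algorithm~\ref{alg:main}]\label{thm:ub}
Under the conditions of Corollary~\ref{cor:main}, Algorithm~\ref{alg:main} with $\rho=10^{-3}\sqrt{\log N/d}$ and $m=\lceil500/(\rho\eps^2)\rceil$ tests halfspaces with $2m$ labels.
\end{theorem}

\begin{proof}
The condition on $\eps$ gives $\rho\le10^{-3}\eps^2$, so $\tau^2\le501\rho/\eps^2\le1$. Hence $m\le\rho^{-2}=O(d)$ and, since $N\ge d^2$,
\begin{equation}\label{eq:pool}
m\Lambda=O(m^{3/2}N^{0.001})=O(N^{0.76}).
\end{equation}
So Proposition~\ref{prop:est} applies for large $d$. As $OPT_\tau$ is $3$-Lipschitz, with probability at least $3/4$ the quantity $\hat V-OPT_\tau(\hat p)$ is within $20/\sqrt m$ of $V_\tau(f)-OPT_\tau(p)$. We have $20/\sqrt m<\tau\eps^2/24$ because $\rho m\eps^2\ge500$. By Proposition~\ref{prop:gap} the output is then correct.
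\end{proof}

The next two subsections prove Proposition~\ref{prop:est}.

\subsection{Simulating the Shift}

Let $F=\1\{f=1\}$ and $\Psi(\z)=\E_{\x\sim\nu_\z}[F(\x)]$. We show that a single draw of $\z$ already makes $\Psi(\z)$ close to the value.

\begin{proposition}\label{prop:shift}
For every $f$, the vector $\z$ of Algorithm~\ref{alg:main} satisfies $\E[(\Psi(\z)-V_\tau(f))^2]\le2\rho^2$.
\end{proposition}

\begin{proof}
Put $\xi_i=y_i\x_i$, $\lambda=\rho/\sqrt m$ and $\sigma^2=1-\rho^2\ge3/4$, so that $\Psi(\z)=\E_\g[F(\lambda\sum_i\xi_i+\sigma\g)]$. With all but one of the $\xi_i$ fixed, this is a function of the form
$$
G_\av(\u)=\E_\g[F(\av+\lambda\u+\sigma\g)].
$$
Let $s^2=\lambda^2+\sigma^2$ and $\omega=\lambda/s$, so $\omega^2\le4\lambda^2/3$. Then $G_\av=T_\omega\tilde F$, where $T_\omega$ is the noise operator and $\tilde F(\x)=F(\av+s\x)$ has variance at most $1/4$. By Fact~\ref{fact:hermite}, for every $\av$,
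\begin{equation}\label{eq:smooth}
\|G_\av^{\ge1}\|_\mu\le\omega/2,\qquad\|G_\av^{\ge2}\|_\mu\le\omega^2/2,
\end{equation}
where $G^{\ge k}$ is the part of $G$ of Hermite degree at least $k$. The density of $\xi_i$ with respect to $\mu$ is
$$
D(\u)=\1\{f(\u)=1\}+\1\{f(-\u)=-1\}\in[0,2].
$$

\emph{Variance.} We have $\Var[G_\av(\xi_i)]\le\E_\mu[D\cdot(G_\av^{\ge1})^2]\le\omega^2/2\le\lambda^2$. The Efron--Stein inequality (Fact~\ref{fact:es}) gives $\Var[\Psi(\z)]\le m\lambda^2=\rho^2$.

\emph{Bias.} We use Lindeberg's replacement method. Let $\xi_1',\ldots,\xi_m'$ be independent $\G(\v,I_d)$ vectors, with density $D'(\u)=\exp(\v^T\u-\|\v\|^2/2)$ with respect to $\mu$. Both $D$ and $D'$ are densities of distributions with mean $\v$, so $D-D'$ is orthogonal to all affine functions. Also
$$
\|D-D'\|_\mu\le\|D-1\|_\mu+\|D'-1\|_\mu\le1+\sqrt{e-1}\le3.
$$
By \eqref{eq:smooth} and Cauchy--Schwarz, $|\E[G_\av(\xi_i)]-\E[G_\av(\xi_i')]|\le3\omega^2/2\le2\lambda^2$ for every $\av$. Replacing the $\xi_i$ by the $\xi_i'$ one at a time thus changes the expectation by at most $2m\lambda^2=2\rho^2$. At the end, $\lambda\sum_i\xi_i'+\sigma\g\sim\G(\tau\v,I_d)$. Hence $|\E[\Psi(\z)]-V_\tau(f)|\le2\rho^2$.

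The mean squared error is at most $\rho^2+4\rho^4\le2\rho^2$.
\end{proof}

\subsection{Sampling from the Pool}

Line~\ref{line:keep} is standard truncated rejection sampling.

\begin{lemma}\label{lem:rej}
Fix $\z$ with $\rho^2\|\z\|^2\le20(\rho^2d+1)$. The rule in line~\ref{line:keep} keeps a fresh sample of $\mu$ with probability at least $3/(4\Lambda)$. The law of a kept point is within total variation distance $1/(4\sqrt m)$ of $\nu_\z$.
\end{lemma}

\begin{proof}
A Gaussian integral gives
$$
\E_\mu[r_\z^2]=(1-\rho^4)^{-d/2}\exp\Big(\frac{\rho^2\|\z\|^2}{1+\rho^2}\Big)\le e^{21(\rho^2d+1)}=\frac{\Lambda}{\sqrt m}.
$$
Let $Z=\E_\mu[\min(r_\z,\Lambda)]$. Since $(r-\Lambda)_+\le r^2/(4\Lambda)$, we have $1-Z\le1/(4\sqrt m)$. A point is kept with probability $Z/\Lambda$, and then has density $\min(r_\z,\Lambda)/Z$. This density and $r_\z$ both dominate $\min(r_\z,\Lambda)$, so their total variation distance is at most $1-Z$.
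\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
For the analysis, extend the pool to an infinite i.i.d.\ sequence. Given the first round, the kept points are i.i.d. Each of the following statements fails with probability at most $1/20$. For the last two, we condition on a first round that satisfies the first.
\begin{enumerate}
\item $\rho^2\|\z\|^2\le20(\rho^2d+1)$. This is Markov's inequality, since $\E\|\z\|^2\le d+m$ and $\rho^2m\le1$.
\item $|\hat p-p|\le3/\sqrt m$, by Chebyshev's inequality.
\item $|\Psi(\z)-V_\tau(f)|\le7/\sqrt m$, by Proposition~\ref{prop:shift} and $\rho^2\le1/m$.
\item At most $27m\Lambda$ points are scanned. By Lemma~\ref{lem:rej} the expected number is at most $4m\Lambda/3$.
\item $|\hat V-\Psi(\z)|\le3/\sqrt m+1/(4\sqrt m)$, by Chebyshev's inequality and Lemma~\ref{lem:rej}.
\end{enumerate}
A union bound finishes the proof.
\end{proof}

\section{Conclusion}

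We have shown that active testing of Gaussian halfspaces takes $\Theta(\eps^{-2}\sqrt{d/\log N})$ labels when $N\ge d^2$ and $\eps\ge(\log N/d)^{1/4}$, and that two rounds achieve this rate. It remains to find the rate for smaller $\eps$, and the dependence on $K$ in the multiclass setting.

\begin{thebibliography}{99}
\bibitem{BBBY} M.-F. Balcan, E. Blais, A. Blum and L. Yang. Active property testing. FOCS 2012. arXiv:1111.0897.
\bibitem{CDH} X. Chen, A. De, Y. Huang, S. Nadimpalli, R. Servedio and T. Yang. Sublinear-query relative-error testing of halfspaces. arXiv:2604.01557, 2026.
\bibitem{CFHPS} X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel and R. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.
\bibitem{CFHS} X. Chen, R. Ferreira Pinto Jr., N. Harms and R. Servedio. Distribution-robust halfspace testing. arXiv:2611.27062, 2026.
\bibitem{Chow} C. K. Chow. On the characterization of threshold functions. Symposium on Switching Circuit Theory and Logical Design, 1961.
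\bibitem{DKM} I. Diakonikolas, D. Kane and M. Ma. Active learning of general halfspaces: label queries vs membership queries. NeurIPS 2024. arXiv:2501.00508.
\bibitem{Dudley} R. M. Dudley. Central limit theorems for empirical measures. Annals of Probability, 1978.
\bibitem{Eldan} R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. Inventiones Mathematicae, 2015.
\bibitem{Harms} N. Harms. Testing halfspaces over rotation-invariant distributions. SODA 2019. arXiv:1811.00139.
\bibitem{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS 2018.
\bibitem{KVB} W. Kong, G. Valiant and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. arXiv:1912.06111, 2019.
\bibitem{MORS} K. Matulef, R. O'Donnell, R. Rubinfeld and R. Servedio. Testing halfspaces. SIAM Journal on Computing, 2010.
\bibitem{MN} E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. Journal of the European Mathematical Society, 2015.
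\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Sharma} D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:gap}}

Inequality \eqref{eq:chow} below is a form of the known stability of the Chow vector~\cite{MORS,Eldan,Harms}. We include its proof because we need the factor $\varphi(b)$.

\begin{proof}
We have $|b|\varphi(b)\le1/4$ and $2\varphi(b)^2\le1/2$. So for $0\le s\le2\varphi(b)$,
\begin{equation}\label{eq:ratio}
e^{-1}\le\frac{\varphi(b+s)}{\varphi(b)}=e^{-bs-s^2/2}\le e^{1/2}.
\end{equation}
The function $OPT_\tau$ is continuous on $[0,1]$. Its derivative is $(1-2\tau b\varphi(b))\,\varphi(b+2\tau\varphi(b))/\varphi(b)$, which lies in $[0,3]$.

A halfspace $\sign(\w^T\x+b)$ with $\|\w\|=1$ has $p=\Phi(b)$ and Chow vector $2\varphi(b)\w$, so its value is $OPT_\tau(p)$. For constant functions the equality is trivial.

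Now let $f$ be $\eps$-far, so $0<p<1$. Write $\v=\|\v\|\w$ with $\|\w\|=1$, and let $b=\Phi^{-1}(p)$ and $h=\sign(\w^T\x+b)$. Since $\E f=\E h$,
$$
2\varphi(b)-\|\v\|=\E[(h-f)(\w^T\x+b)]=2\,\E\big[|\w^T\x+b|\,\1\{f\ne h\}\big].
$$
For the same reason, $\{f\ne h\}$ has equal measure on the two sides of the hyperplane, hence at least $\eps/2$ on each. On the side away from the origin (either side if $b=0$), the density of $\w^T\x$ is at most $\varphi(b)$. Therefore
\begin{equation}\label{eq:chow}
2\varphi(b)-\|\v\|\ge2\int_0^\infty\big(\eps/2-s\varphi(b)\big)_+\,ds=\frac{\eps^2}{4\varphi(b)}.
\end{equation}
By Fact~\ref{fact:np}, $V_\tau(f)\le\Phi(b+\tau\|\v\|)$. Together with \eqref{eq:ratio} and \eqref{eq:chow}, this gives
\[
OPT_\tau(p)-V_\tau(f)\ge\int_{\tau\|\v\|}^{2\tau\varphi(b)}\varphi(b+s)\,ds\ge\frac{\tau\eps^2}{4e}\ge\frac{\tau\eps^2}{12}.\qedhere
\]
\end{proof}

\section{Lower Bound for Adaptive Testers}\label{sec:lb}

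This section proves Theorem~\ref{thm:lb}.

\subsection{Notation}

Let $\u_i=\x_i/\|\x_i\|$. Fix $1\le q\le N$. For an ordered tuple $J=(i_1,\ldots,i_q)$ of distinct pool indices, define
$$
U_t=[\u_{i_1}\cdots\u_{i_{t-1}}],\qquad A_t=U_t^TU_t-I\quad(t\le q+1),\qquad \av_t=U_t^T\u_{i_t}\quad(t\le q).
$$
For $\y\in\R^q$, let $\y_{<t}$ consist of its first $t-1$ coordinates.

Partition the unit sphere into $R$ cells of equal measure, and let $j(\x)$ be the index of the cell containing $\x/\|\x\|$. Draw $\w\sim\G(0,I_d)$ and $\eta_1,\ldots,\eta_R\sim\G(0,1)$, independently of each other and of the pool. For $\theta\in[0,1]$ define
$$
Y_\theta(\x)=\sqrt\theta\,\frac{\w^T\x}{\|\x\|}+\sqrt{1-\theta}\,\eta_{j(\x)},\qquad f_\theta=\sign(Y_\theta).
$$
Then $f_1$ is a halfspace. We will compare it with $f_\theta$ for one $\theta<1$, and we write $\gamma=1-\theta$. When $\|A_t\|\le1/2$, put
$$
M_t=(I+A_t)^{-1}(I+\theta A_t)^{-1},\qquad\text{so that }\|M_t\|\le4.
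$$

\subsection{Proof}

\textbf{Intuition:} As in~\cite{BBBY}, we reveal the real numbers $Y_\theta(\x_i)$ behind the queried labels. Their variance does not depend on $\theta$, as in the hard instances of~\cite{KVB,CFHS}, so only their correlations carry information. Every $q$ pool points have $\|A_{q+1}\|=O(\kappa)$, where $\kappa$ is of order $\sqrt{q\log N/d}$. Bounding the likelihood ratio for all label sequences requires $q\kappa\ll1$, and this is the source of the exponent $1/3$ in~\cite{BBBY}. We show that the KL divergence is only $O(\gamma^2q\kappa^2)$. The differences between the successive conditional means under the two hypotheses form a vector $\gamma B\y$, where $B$ is a triangular matrix determined by the query order. Once $\|B\|=O(\kappa)$ for every order, it does not matter how the order depends on $\y$.

\begin{lemma}[Far instances]\label{lem:far}
There is an absolute constant $C_1$ with the following property. Let $\eps\le1/4$, let $\min(1,C_1\eps^2)\le\gamma\le1$, and let $\mathcal H$ be a class of $\pm1$-valued functions of finite VC dimension. For all sufficiently large $R$, the function $f_\theta$ is $\eps$-far from $\mathcal H$ with probability at least $0.98$.
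\end{lemma}

\begin{proof}
With probability at least $0.99$ we have $\|\w\|\le10\sqrt d$. Fix such a $\w$. At each $\x$, both labels have probability at least $\Phi(-\sqrt{\theta/\gamma}\,|\w^T\x|/\|\x\|)$ over $\eta$. So for any fixed $h$, with $\u$ uniform on the sphere,
$$
\E_\eta[\dist(f_\theta,h)]\ge\E_\u\big[\Phi(-\sqrt{\theta/\gamma}\,|\w^T\u|)\big].
$$
If $\gamma=1$, the right side is $1/2\ge2\eps$. Otherwise it is at least $\Phi(-1)\Pr[\sqrt d\,|u^{(1)}|\le\sqrt\gamma/10]$, where $u^{(1)}$ is the first coordinate of $\u$. The density of $\sqrt d\,u^{(1)}$ on $[-0.1,0.1]$ is bounded below by an absolute constant for $d\ge2$. Hence this is $\Omega(\sqrt\gamma)$, which is at least $2\eps$ if $C_1$ is large.

The distance $\dist(f_\theta,h)$ is a sum of $R$ independent variables in $[0,1/R]$. By Hoeffding's inequality it is below $3\eps/2$ with probability at most $e^{-R\eps^2/2}$. Now take a union bound over a finite $\eps/2$-net of $\mathcal H$ (Fact~\ref{fact:net}), whose size does not depend on $R$.
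\end{proof}

The next lemma is the replacement for the martingale step of~\cite{KVB}.

\begin{lemma}[All query orders at once]\label{lem:tri}
There is an absolute constant $C_2$ with the following property. For $t=1,\ldots,q$, let $W_t$ be a measurable map from $(t-1)$-tuples of unit vectors to $d\times q$ matrices of operator norm at most $1$. Let $B_J$ be the $q\times q$ matrix whose $t$th row is $\u_{i_t}^TW_t(\u_{i_1},\ldots,\u_{i_{t-1}})$. With probability at least $0.99$ over the pool, every $J$ satisfies
$$
\|B_J\|^2\le\kappa^2:=\frac{C_2\,q\log N}d,\qquad\|B_J\|_F^2\le\frac{C_2(q^2+q\log N)}d.
$$
\end{lemma}

\begin{proof}
If $\u$ is uniform on the sphere and $W$ is a fixed $d\times k$ matrix with $\|W\|\le1$, then
\begin{equation}\label{eq:mgf}
\E\exp(d\|W^T\u\|^2/4)\le\E_{\g\sim\mu}\exp(\|W^T\g\|^2/4)\le2^{k/2}.
\end{equation}
For the first inequality, write $\g=\|\g\|\u$ and apply Jensen's inequality to the independent factor $\|\g\|^2$, which has mean $d$. For the second, $\|W^T\g\|^2$ is stochastically dominated by a $\chi^2_k$ variable.

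Fix $J$ and a unit vector $\y\in\R^q$. The vectors $\u_{i_1},\ldots,\u_{i_q}$ are independent, and $W_t$ depends only on the first $t-1$ of them. Integrate them out from last to first, applying \eqref{eq:mgf} to $W_t\y$ or to $W_t$. This gives
$$
\E\exp(d\|B_J\y\|^2/4)\le2^{q/2},\qquad\E\exp(d\|B_J\|_F^2/4)\le2^{q^2/2}.
$$
The unit sphere of $\R^q$ has a $1/2$-net of size at most $5^q$, and $\|B_J\|$ is at most twice the maximum of $\|B_J\y\|$ over the net. Markov's inequality and a union bound over the net and the at most $N^q$ tuples give both claims.
\end{proof}

\begin{lemma}[Good pools]\label{lem:good}
Suppose $\kappa\le1/8$. With probability at least $0.98$, every $J$ satisfies:
\begin{enumerate}
\item[(a)] $\|A_t\|\le1/2$ for $t\le q+1$, and $\|\av_t\|\le2\kappa$ for $t\le q$;
\item[(b)] $\sum_{t=1}^q(\av_t^TM_t\y_{<t})^2\le64\kappa^2\|\y\|^2$ for all $\y\in\R^q$;
\item[(c)] $\|A_{q+1}\|_F^2\le8C_2(q^2+q\log N)/d$.
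\end{enumerate}
\end{lemma}

\begin{proof}
When $\|A_t\|\le1/2$, let $W_t=U_t/2$ and $W_t'=U_tM_t/8$, padded on the right with zero columns. Otherwise let both be zero. These matrices have norm at most $1$. Apply Lemma~\ref{lem:tri} to both families, and call the resulting matrices $B_J$ and $B_J'$.

We show $\|A_t\|\le1/2$ by induction, starting from the empty matrix $A_1$. Suppose it holds for all $s\le t$. Then row $s$ of $B_J$ is $(\av_s^T/2,0,\ldots,0)$ for each $s\le t$. So $A_{t+1}$ is the leading $t\times t$ block of $2(B_J+B_J^T)$, and $\|A_{t+1}\|\le4\kappa\le1/2$.

Thus the zero case never occurs. Each row of $B_J$ has norm at most $\kappa$, which completes (a). The left side of (b) equals $64\|B_J'\y\|^2$, and $\|A_{q+1}\|_F^2=8\|B_J\|_F^2$.
\end{proof}

Call a pool \emph{good} if it satisfies (a)--(c) and its points lie in distinct cells. For $R\ge100N^2$ this has probability at least $0.97$. Fix a good pool and a deterministic strategy that queries $q$ distinct points, each chosen as a function of the earlier responses. For $s\in\{1,\theta\}$, let $\PB_s$ be the law of the sequence $\y$ of responses $y_t=Y_s(\x_{i_t})$.

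\begin{lemma}[Main lemma for the lower bound]\label{lem:kl}
If $\kappa\le1/8$, then $\KL(\PB_1\|\PB_\theta)\le105\,\gamma^2\kappa^2q$.
\end{lemma}

\begin{proof}
The variables $Y_s(\x_i)$ are jointly Gaussian and centered, with variance $1$ and covariances $s\,\u_i^T\u_j$. The event that the first $t$ queries are $i_1,\ldots,i_t$ is determined by the responses at $i_1,\ldots,i_{t-1}$. So under $\PB_s$, the law of $y_t$ given $\y_{<t}$ is given by ordinary Gaussian conditioning. It is $\G(m_{t,s},\sigma_{t,s}^2)$ with
$$
m_{t,s}=s\,\av_t^T(I+sA_t)^{-1}\y_{<t},\qquad\sigma_{t,s}^2=1-s^2\av_t^T(I+sA_t)^{-1}\av_t.
$$
By (a), $\sigma^2_{t,s}\in[1-8\kappa^2,1]\subseteq[7/8,1]$. The identity $(I+A_t)^{-1}-\theta(I+\theta A_t)^{-1}=\gamma M_t$ gives
\begin{align*}
m_{t,1}-m_{t,\theta}&=\gamma\,\av_t^TM_t\y_{<t},\\
|\sigma^2_{t,1}-\sigma^2_{t,\theta}|&=\gamma\,\big|\av_t^T\big(M_t+\theta(I+\theta A_t)^{-1}\big)\av_t\big|\le24\gamma\kappa^2\le3\gamma\kappa.
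\end{align*}
Property (b) holds for every $J$ and every $\y$, so it holds for the realized ones. By the chain rule for KL divergence and Fact~\ref{fact:kl},
$$
\KL(\PB_1\|\PB_\theta)\le\E_{\PB_1}\sum_{t=1}^q\Big(\gamma^2(\av_t^TM_t\y_{<t})^2+9\gamma^2\kappa^2\Big)\le\gamma^2\kappa^2\big(64\,\E_{\PB_1}\|\y\|^2+9q\big).
$$
It remains to bound $\E_{\PB_1}\|\y\|^2$. For every $J$ and $\y$, successive Schur complements give
$$
\y^T(I+A_{q+1})^{-1}\y=\sum_{t=1}^q\frac{(y_t-m_{t,1})^2}{\sigma^2_{t,1}}.
$$
Under $\PB_1$ each term has conditional expectation $1$. Since $\|I+A_{q+1}\|\le3/2$, we get $\E_{\PB_1}\|\y\|^2\le3q/2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $\gamma=\min(1,C_1\eps^2)$ and $R$ large. By Lemma~\ref{lem:far}, a tester accepts $f_\theta$ with probability at most $1/3+0.02$, while it accepts $f_1$ with probability at least $2/3$. In particular it makes at least one query. We may assume that it always queries exactly $q\le N$ distinct points.

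Suppose $q$ is below the bound in the theorem. For small $c$, the second term of the minimum gives $\kappa\le1/8$, and the first gives
$$
105\gamma^2\kappa^2q\le105\,C_1^2C_2\,\frac{\eps^4q^2\log N}d\le\frac1{50}.
$$
Fix a good pool and the tester's random bits. The output is then a function of $\y$. By Lemma~\ref{lem:kl} and Pinsker's inequality, $\PB_1$ and $\PB_\theta$ are within total variation distance $0.1$. Averaging, the two acceptance probabilities differ by at most $0.1+0.03$. This is a contradiction.
\end{proof}

\textbf{Remark.} For $\eps=1/4$ and large $d$, the same bound holds under the uniform distribution on $\{\pm1\}^d$. There $\u=\x/\sqrt d$, and for $\g\sim\G(0,I_k)$,
$$
\E_\x e^{\|W^T\x\|^2/4}=\E_\g\E_\x e^{\x^TW\g/\sqrt2}\le\E_\g e^{\|W\g\|^2/4}\le2^{k/2},
$$
which replaces \eqref{eq:mgf}. Take $\theta=0$ and let each point be its own cell. Queried points are distinct by (a). The uniformly random function $f_0$ is $1/4$-far from all $2^{O(d^2)}$ halfspaces with high probability, by Hoeffding's inequality.

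\section{Bounds for Non-Adaptive Testers}

\begin{proof}[Proof of Theorem~\ref{thm:na}]
\emph{Lower bound.} Use the instances of Section~\ref{sec:lb} with $\theta=0$, and suppose $q\le c\min(\sqrt d,d/\log N)$. For small $c$ we have $\kappa\le1/8$. Given a good pool and the random bits, the tuple $J$ is fixed, so $\PB_1=\G(0,I+A_{q+1})$ and $\PB_0=\G(0,I)$. The eigenvalues $\lambda_j$ of $A_{q+1}$ lie in $[-1/2,1/2]$. By (c),
$$
\KL(\PB_1\|\PB_0)=\frac12\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\le\frac12\|A_{q+1}\|_F^2\le4C_2(c^2+c)\le\frac1{50}.
$$
We conclude as in the proof of Theorem~\ref{thm:lb}.

\emph{Upper bound.} A halfspace has $\|\v\|^2=4\varphi(b)^2$, where $b=\Phi^{-1}(p)$ and $\varphi(\pm\infty)=0$. By \eqref{eq:chow}, an $\eps$-far function has $\|\v\|^2\le4\varphi(b)^2-\eps^2/2$. The map $p\mapsto4\varphi(b)^2$ has derivative $-8b\varphi(b)\in[-2,2]$. So it suffices to estimate $p$ and $\|\v\|^2$ within $\eps^2/20$. For $p$ this takes $O(\eps^{-4})$ labels. For $\|\v\|^2$ we use the cheaper of two known statistics.

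The first is the average of $y_iy_j\x_i^T\x_j$ over all pairs among $m$ labeled points~\cite{BBBY,KV,KVB}. It is unbiased. Its variance is $O(1/m+d/m^2)$, because $\E(\v^T\x_1)^2\le1$ and $\E(\x_1^T\x_2)^2=d$. So $m=O_\eps(\sqrt d)$ suffices.

The second uses correlated pairs, as in~\cite{MORS}. Let $\rho=\min(\eps^2/40,10^{-3}\sqrt{\log N/d})$ and $m=\lceil C/(\rho^2\eps^4)\rceil=O_\eps(d/\log N)$. Call the first $m$ pool points $\z_1,\ldots,\z_m$. With probability $1-o(1)$, all have $\|\z_j\|^2\le20d$. For each $j$, scan fresh pool points and keep one partner $\z_j'$ by the rule of Lemma~\ref{lem:rej} with $\z=\z_j$. This uses no labels. By the calculation in \eqref{eq:pool}, the pool runs out with probability $o(1)$.

Query all $2m$ points. By Lemma~\ref{lem:rej} and Chebyshev's inequality, with probability $0.9$ the average of $f(\z_j)f(\z_j')$ is within $O(1/\sqrt m)$ of $\E[f\,T_\rho f]$, and the average of $f(\z_j)$ is within $O(1/\sqrt m)$ of $\E f$. By Fact~\ref{fact:hermite},
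$$
\big|\E[f\,T_\rho f]-(\E f)^2-\rho\|\v\|^2\big|\le\rho^2.
$$
We thus obtain $\|\v\|^2$ within $\rho+O(1/(\rho\sqrt m))$, which is at most $\eps^2/20$ for a large constant $C$.
\end{proof}

\section{Extension to the Multiclass Setting}

For $f:\R^d\to[K]$ define
$$
p_a=\Pr[f(\x)=a],\qquad\v_a=\E[\x\,\1\{f(\x)=a\}],\qquad H_{a,a'}=\v_a^T\v_{a'}.
$$
Call the pair $((p_a)_a,H)$ the \emph{profile} of $f$. As in~\cite{KVB}, we estimate the Gram matrix $H$ without estimating the vectors. The next proposition shows that the profile is enough. Its proof applies Chow's argument~\cite{Chow} once for each scale of the scores.

\begin{proposition}\label{prop:profile}
For all $K,\eps$ there is $\delta>0$ such that the following holds for every $d\ge K$. If the profile of $f$ is entrywise within $\delta$ of that of a linear classifier, then $f$ is at distance less than $\eps$ from some linear classifier.
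\end{proposition}

\begin{proof}
Otherwise there are $\eps$-far functions $f_n$ and linear classifiers $g_n$, in dimensions $d_n\ge K$, whose profiles differ by $o(1)$. The matrix $[\v_1\cdots\v_K]$ equals $OH^{1/2}$ for some $O$ with orthonormal columns, and the square root is uniformly continuous on bounded sets of $K\times K$ PSD matrices. So after applying an orthogonal map to $g_n$, the vectors $\v_a$ of $f_n$ and $g_n$ differ by $o(1)$. After a common rotation, $g_n$ depends only on the first $K$ coordinates, which we denote by $\y$. Put
$$
F_a^n(\y)=\Pr[f_n=a\mid\y],\qquad G_a^n(\y)=\1\{g_n(\y)=a\}.
$$

Let $\ell_a^n$ be the affine scores of $g_n$. We may assume that they are pairwise distinct, since a class that repeats an earlier score never wins and its score can be lowered. Pass to a subsequence along which every difference $\ell_a^n-\ell_{a'}^n$ with $a\ne a'$, scaled to have a unit coefficient vector, converges. Outside finitely many hyperplanes, $g_n(\y)$ is then eventually constant. Call the limit $g$, and let $G_a=\1\{g=a\}$. Passing to a further subsequence, $F_a^n\to F_a$ weakly in $L^2$, with $F_a\ge0$ and $\sum_aF_a=1$. Moreover,
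\begin{equation}\label{eq:match}
\E[(G_a-F_a)\ell]=0\quad\text{for every $a$ and every affine function $\ell$.}
\end{equation}

Call $S\subseteq[K]$ \emph{matched} if $\sum_{a\in S}F_a=\sum_{a\in S}G_a$ almost everywhere. The set $[K]$ is matched. We claim that a matched $S$ with $|S|\ge2$ splits into smaller matched sets.

Fix $a_0\in S$. Scale the functions $\ell_a^n-\ell_{a_0}^n$, $a\in S$, by a common positive factor so that the largest coefficient vector has norm $1$. Let $\ell_a$ be their limits along a subsequence. These are not all equal, so grouping equal $\ell_a$ partitions $S$ into at least two blocks. At almost every $\y$, the maximizers of $\ell_a(\y)$ over $S$ form exactly one block.

Where $g(\y)\notin S$, all $F_a$ and $G_a$ with $a\in S$ vanish. Where $g(\y)\in S$, the class $g(\y)$ is a maximizer and $\sum_{a\in S}F_a=1$. Hence $\sum_{a\in S}(G_a-F_a)\ell_a\ge0$ almost everywhere. By \eqref{eq:match} its mean is zero, so it vanishes. Thus, where $g(\y)\in S$, all the mass of $F$ lies on the maximizing block, which contains $g(\y)$. Every block is therefore matched.

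By induction all singletons are matched, so $F=G$. Since $F^n\to F$ weakly and $G^n\to G$ strongly in $L^2$, we get $\dist(f_n,g_n)=1-\sum_a\E[F_a^nG_a^n]\to0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
\emph{Upper bound.} First consider a $\pm1$-valued function $f'$ with parameters $p,\v$, and let $F=\1\{f'=1\}$ and $\tau\le1$. We have $V_\tau(f')=\E[F(\x)e^{\tau\v^T\x-\tau^2\|\v\|^2/2}]$ and $\E[F(\x)\x]=\v/2$. The part of the exponential of degree at least $2$ has squared norm at most $e^{\tau^2}-1-\tau^2\le\tau^4$, and $\Var[F]\le1/4$. Hence
$$
\big|V_\tau(f')-p-\tau\|\v\|^2/2\big|\le\tau^2/2.
$$
By Proposition~\ref{prop:est}, with probability $3/4$ the estimate $2(\hat V-\hat p)/\tau$ is within $28/(\rho m)+\tau$ of $\|\v\|^2$. For $\alpha\in(0,1)$, take
$$
\rho=\min\big(\alpha^3/300,\ 10^{-3}\sqrt{\log N/d}\big),\qquad m=\lceil56/(\rho\alpha)\rceil=O_\alpha\big(\sqrt{d/\log N}\big).
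$$
Then $\tau\le\alpha/2$, and the error is at most $\alpha$.

For $S\subseteq[K]$, the function equal to $1$ when $f\in S$ and to $-1$ otherwise has Chow vector $2\sum_{a\in S}\v_a$. Apply the estimator to every $S$ of size one or two, taking the median of $O(\log K)$ runs on disjoint parts of the pool. By the calculation in \eqref{eq:pool}, the pool suffices for large $d$. Polarization gives $H$ within $O(\alpha)$, and the $p_a$ can be estimated directly. So with $O_{K,\eps}(\sqrt{d/\log N})$ labels and probability $2/3$, we learn the profile within $\delta/2$. Accept if and only if some linear classifier has a profile within $\delta/2$ of the estimate. This is correct by Proposition~\ref{prop:profile}.

\emph{Lower bound.} Identify the labels $\pm1$ with classes $1$ and $2$. A halfspace is a $K$-class linear classifier, with the other classes given the score of class $1$ minus one. The region where a $K$-class linear classifier outputs class $1$ is an intersection of $K-1$ halfspaces, and such regions have finite VC dimension. By Lemma~\ref{lem:far}, $f_0$ is $1/4$-far from all $K$-class linear classifiers with probability $0.98$. The proof of Theorem~\ref{thm:lb} with $\gamma=1$ now gives $\Omega(\sqrt{d/\log N})$, since $\log N\le d$.
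\end{proof}

\section{Auxiliary Lemmas}

\begin{fact}[Noise operator, see {\cite[Chapter 11]{OD}}]\label{fact:hermite}
For $\omega\in[0,1]$, the operator $T_\omega F(\u)=\E_{\g\sim\mu}F(\omega\u+\sqrt{1-\omega^2}\,\g)$ multiplies the degree-$k$ Hermite component of $F\in L^2(\mu)$ by $\omega^k$.
\end{fact}

\begin{fact}[Efron--Stein inequality]\label{fact:es}
If $Z$ is a square-integrable function of independent variables $\xi_1,\ldots,\xi_m$, then $\Var[Z]\le\sum_i\E\big[\Var[Z\mid(\xi_j)_{j\ne i}]\big]$.
\end{fact}

\begin{fact}[Neyman--Pearson lemma for a Gaussian shift]\label{fact:np}
If $\mu(S)=\Phi(b)$, then $\Pr_{\x\sim\mu}[\x+\y\in S]\le\Phi(b+\|\y\|)$ for every $\y\in\R^d$.
\end{fact}

\begin{fact}[Finite nets~\cite{Dudley}]\label{fact:net}
A class of $\pm1$-valued functions of finite VC dimension has, for every $\alpha>0$, a finite $\alpha$-net with respect to $\dist$.
\end{fact}

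\begin{fact}\label{fact:kl}
If $\sigma_1^2,\sigma_2^2\in[7/8,1]$, then $\KL(\G(m_1,\sigma_1^2)\|\G(m_2,\sigma_2^2))\le(m_1-m_2)^2+(\sigma_1^2-\sigma_2^2)^2$.
\end{fact}

\begin{proof}
With $r=\sigma_1^2/\sigma_2^2$, the divergence equals $(m_1-m_2)^2/(2\sigma_2^2)+(r-1-\log r)/2$. Now use $r-1-\log r\le(r-1)^2$ for $r\ge1/2$.
\end{proof}

\end{document}
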